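# Hierarchical Maximum Entropy Density Estimation at Fast Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the joint estimation of many densities whose samples belong to overlapping groups. The guarantee of Dudík, Blei and Schapire for this problem charges each coefficient of a competing Gibbs model in proportion to its size, and decays as the inverse square root of the sample size. Under the same assumptions, we construct a mixture of Gibbs distributions for which each charge is capped by a logarithm. The resulting high-probability bound has leading constant one. Against sparse competitors it decays as the inverse of the sample size, up to logarithms, without a curvature condition or a correct model. The same estimate satisfies the corresponding bound within every group and every single class. We show that no estimator returning Gibbs distributions can have either property. We also prove a lower bound for all estimators that matches our sparse rate up to constants in high dimensions.

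## 1. Introduction

A collection of small related datasets often says more than its members do separately. In this paper we ask how much more, when the task is to estimate one density per dataset and the model may be wrong.

A standard example is the mapping of species. Each species has a few recorded locations, each location has environmental features, and species fall into groups such as birds or rainforest plants. For this setting, Dudík, Blei and Schapire (2007) introduced *hierarchical maximum entropy* (HME). It fits one Gibbs distribution per species, with parameters that are sums of group effects and individual effects. Their main guarantee compares HME with an arbitrary model of this form. Suppose that there are $m$ records and $N$ coefficients, and that species are weighted by their numbers of records. A coefficient $\theta$ shared by $m_v$ records then adds about $|\theta|\sqrt{m_vL}/m$ to their bound, where $L$ is of order $\ln(N/\delta)$ and $1-\delta$ is the confidence.

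We develop an estimator, the *hierarchical Gibbs mixture* (HGM), for which this charge becomes a constant times
$$\frac1m\min\Big\{|\theta|\sqrt{m_vL},\ \ \ln\big(3N(1+m_v|\theta|)\big)\Big\}.$$
The minimum is taken separately for each coefficient, so a few strong effects can coexist with many weak ones. The result covers arbitrary overlaps, arbitrary importance weights, and species with a single record. It also holds inside each group and for each species, which limits the harm that sharing can do. We pay with a larger constant, an additive term (of order $1/m$ up to logarithms in the case above), and more computation. We prove that leaving the Gibbs family is unavoidable.

Other assumption-free guarantees for maxent (Dudík, Phillips & Schapire, 2007; Cortes et al., 2015) also decay as $m^{-1/2}$. Kakade et al. (2010) obtain fast sparse rates in exponential families under restricted eigenvalue and moment conditions. Sparsity priors avoid eigenvalue conditions, and give logarithmic or mixed $\ell_0$ and $\ell_1$ penalties in expectation or in regret (Rigollet & Tsybakov, 2011; Dalalyan & Tsybakov, 2012; Gerchinovitz, 2013). The shape of our penalty comes from that work. The benefit of predicting outside the model is known from logistic regression (Hazan et al., 2014; Foster et al., 2018; Mourtada & Gaïffas, 2022).

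The closest high-probability result is that of van der Hoeven et al. (2023), whose shifted loss we use. It assumes identically distributed, equally weighted observations and a uniform bound on smoothed log density ratios. Combined with a sparsity prior, it already gives a fast rate for the pooled problem in that case. Compton et al. (2026) remove the ratio bound for finite dictionaries, with optimal rates when the model is correct. Neither result treats fixed class labels, importance weights, or guarantees inside groups. Our bound prices each coefficient according to the classes it affects, and its confidence term involves only the parameters of individual classes. We show that both are of the right order.

Section 2 defines HGM, and Section 3 bounds its regret. The main theorem is proved in Section 4. Section 5 gives lower bounds, and Section 6 discusses computation.

## 2. Hierarchical Gibbs Mixtures

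Let $\mathcal X$ be a finite sample space and $\mathcal F$ a finite list of features $f:\mathcal X\to[0,1]$, collected in a vector $\mathbf f$. The Gibbs distribution with parameter $\lambda\in\mathbb R^{\mathcal F}$ is $q_\lambda(x)\propto e^{\lambda\cdot\mathbf f(x)}$. The map $\lambda\mapsto\ln q_\lambda(x)$ is concave with gradient $\mathbf f(x)-\mathbf E_{q_\lambda}[\mathbf f]$, so
$$\ln\frac{q_\lambda(x)}{q_{\lambda'}(x)}\le(\lambda-\lambda')\cdot\big(\mathbf f(x)-\mathbf E_{q_{\lambda'}}[\mathbf f]\big)\le\|\lambda-\lambda'\|_1. \tag{1}$$

Let $\mathcal Y$ be a finite set of classes and $\mathcal K$ any collection of nonempty subsets of $\mathcal Y$, called groups. The labels $Y_1,\dots,Y_m$ are fixed, and each class occurs at least once. Random labels are covered by conditioning. The points $X_t\sim\pi_{Y_t}$ are independent, and the distributions $\pi_y$ are arbitrary. Classes have importances $c(y)>0$ that sum to one.

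For nonempty $v\subseteq\mathcal Y$, let $m_v$ be the number of labels in $v$, let $c(v)$ be its total importance, and put
$$w_v=\max_{y\in v}\frac{c(y)}{m_y}.$$
Thus $w_v$ is the largest weight carried by one record of $v$, and $c(v)\le m_vw_v$. Under *empirical importance*, $c(y)=m_y/m$, every $w_v$ equals $1/m$.

The singletons and the groups form the list $\mathcal V$ of *nodes*. Let $N=|\mathcal V||\mathcal F|$. A vector $\theta\in\mathbb R^{\mathcal V\times\mathcal F}$ defines class parameters
$$\lambda_y(\theta)=\frac1{w_y}\sum_{v\ni y}\frac{c(v)}{m_v}\,\theta_v. \tag{2}$$
This is the parameterization of HME: $\theta_k$ is the effect of group $k$, and $\theta_{\{y\}}$ is the deviation of class $y$ from its groups. Under empirical importance, (2) is a plain sum.

With $\mathrm{RE}$ denoting relative entropy, the excess risk of estimates $\hat p=(\hat p_y)$ on a set of classes $S$ is
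$$\mathcal E_S(\hat p,\theta)=\sum_{y\in S}c(y)\Big[\mathrm{RE}(\pi_y\,\|\,\hat p_y)-\mathrm{RE}\big(\pi_y\,\|\,q_{\lambda_y(\theta)}\big)\Big].$$
Theorem 3 of Dudík, Blei and Schapire (2007) states that, with probability at least $1-\delta$, for all $\theta$,
$$\mathcal E_{\mathcal Y}(\hat p^{\,\mathrm{HME}},\theta)\le\sqrt{2\ln(2N/\delta)}\ \sum_{v\in\mathcal V}\frac{c(v)}{\sqrt{m_v}}\,\|\theta_v\|_1. \tag{3}$$
Their printed statement omits $\delta$ from the logarithm; (3) is what their proof gives.

We seek guarantees on each member of a family $\mathcal S$ of nonempty sets of classes, called *scopes*. Any family is allowed. Unless stated otherwise, our examples use the nodes together with $\mathcal Y$. The nodes of a scope $S$ are the nonempty sets $v\cap S$ with $v\in\mathcal V$. They form a list $\mathcal V_S$, in which repetitions are kept. Within a scope, $\theta$ ranges over $\mathbb R^{\mathcal V_S\times\mathcal F}$ and the sum in (2) is over $\mathcal V_S$.

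Fix $\delta\in(0,1)$ and set
$$L=\ln\frac{6N|\mathcal S|}{\delta},\qquad h=\Big\lceil\ln\frac2\delta\Big\rceil,\qquad \beta_v=\sqrt{\frac L{m_v}},\qquad \|\theta\|_\beta=\sum_vc(v)\beta_v\|\theta_v\|_1 .$$
Note that $h\le L$ and $L\ge\ln6$.

HGM reads one record per round. Write $\omega_t=w_{Y_t}$, and order the records so that
$$\omega_1\ge\omega_2\ge\dots\ge\omega_m .$$
Before reading $X_t$, HGM forms a distribution $p_t$. As in progressive mixture rules (Yang, 2000; Catoni, 2004), the final estimates are averages:
$$\hat p_y=\frac1{m_y}\sum_{t:\,Y_t=y}p_t .$$
We build $p_t$ in three layers. The first two are run separately for each scope $S$, on the rounds $T_S=\{t:Y_t\in S\}$.

**Experts.** An expert has an offset $u\in\mathbb R^{\mathcal V_S\times\mathcal F}$, which guesses the strong effects, and a budget $R>0$, within which it learns the weak ones. Call a node *rich* if $\beta_v\le1/3$. Let $J$ consist of the zero vector and the vectors $\pm R\,\mathbf e_{v,f}/(c(v)\beta_v)$ for rich $v$, where $\mathbf e_{v,f}$ is a coordinate vector. The convex hull of $J$ is the set of all $z$ supported on rich nodes with $\|z\|_\beta\le R$.

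The expert keeps a distribution $\mu_t$ on $J$, initially uniform, with mean $z_t$. It predicts $g_t=q_{\lambda_{Y_t}(u+z_t)}$ and updates
$$\mu_{t+1}(\zeta)\propto\mu_t(\zeta)\Big(1+\gamma_t(\zeta)-\tfrac14\kappa_t(\zeta)^2\Big),$$
where
$$\gamma_t(\zeta)=\frac{L\omega_t}R\,\lambda_{Y_t}(\zeta)\cdot\big(\mathbf f(X_t)-\mathbf E_{g_t}[\mathbf f]\big),\qquad \kappa_t(\zeta)=\frac{L\omega_t}R\,\|\lambda_{Y_t}(\zeta)\|_1 .$$
For a vector $\zeta$ on node $v$, (2) gives $\kappa_t(\zeta)=\beta_v\mathbf 1[Y_t\in v]$. Hence, for all $\zeta\in J$,
$$|\gamma_t(\zeta)|\le\kappa_t(\zeta)\le\tfrac13,\qquad\sum_{t\in T_S}\kappa_t(\zeta)^2\le L. \tag{4}$$
This is a version of exponentiated gradient (Kivinen & Warmuth, 1997) with the product update of Cesa-Bianchi et al. (2007).

**Nested mixtures.** For an integer $n\ge1$, define a distribution on $\mathbb Z$ by $\nu_n(0)=n/(n+1)$ and $\nu_n(i)=1/\big(2(n+1)|i|(|i|+1)\big)$ for $i\ne0$. Then
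$$\ln\frac1{\nu_n(0)}\le\frac1n,\qquad\ln\frac1{\nu_n(i)}\le\ln(4n)+2\ln(1+|i|)\quad\text{for all }i. \tag{5}$$

List the coordinates of the scope as $(v_1,f_1),\dots,(v_n,f_n)$, where $n\le N$, so that the *temperatures* $\tau_j=w_{v_j}$ are nonincreasing. Put $\tau_0=w_S$. A string of integers $(i_0,\dots,i_n)$ with $i_0\ge1$ names the expert with
$$R=i_0Lw_S,\qquad u_{v_j,f_j}=i_j/m_{v_j}.$$
The entries have priors $\rho_0(i)=2^{-i}$ and $\rho_j=\nu_N$ for $j\ge1$.

Each prefix $a$ of such a string makes a prediction $g_t^a$ and has a score
$$G_t(a)=\sum_{t'\in T_S,\ t'\le t}\omega_{t'}\ln\frac{p_{t'}(X_{t'})+g^a_{t'}(X_{t'})}{2p_{t'}(X_{t'})}.$$
This is a weighted form of the shifted loss of van der Hoeven et al. (2023). A full string predicts as its expert does. A prefix $a=(i_0,\dots,i_{j-1})$ with $0\le j\le n$ mixes its one-entry extensions $ai$:
$$g_t^a=\frac{\sum_i\rho_j(i)\,e^{G_{t-1}(ai)/\tau_j}\,g_t^{ai}}{\sum_i\rho_j(i)\,e^{G_{t-1}(ai)/\tau_j}}. \tag{6}$$
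Multi-scale expert algorithms (Bubeck et al., 2017) attach a scale to each expert. Here the scale belongs to each entry of the expert's name.

**Combining scopes.** Write $g_t^S$ and $G_t(S)$ for the prediction and score of the empty prefix in scope $S$. We treat scopes as specialists (Freund et al., 1997; Blum & Mansour, 2007), as is done in multi-group learning (Tosh & Hsu, 2022). Let
$$W_t(S)=\frac{e^{G_{t-1}(S)/w_S}}{|\mathcal S|},\qquad\alpha_t(S)=\frac{\omega_t}{w_S}\mathbf 1[Y_t\in S],\qquad r=\sum_{k\in\mathbb Z^{\mathcal F}}\Big(\prod_f\nu_{|\mathcal F|}(k_f)\Big)q_k,$$
and define
$$p_t=\frac{r/m+\sum_S\alpha_t(S)W_t(S)\,g_t^S}{1/m+\sum_S\alpha_t(S)W_t(S)}. \tag{7}$$

In each round, predictions pass from the experts through ever shorter prefixes to $p_t$. Only then is $X_t$ read. Each $p_t$ is strictly positive, so the scores are bounded uniformly over prefixes and the series in (6) converge.

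Features may also depend on the class. In that case $q_\lambda$ and $r$ are formed in round $t$ from the features of $Y_t$, and no proof changes.

## 3. HGM Regret

In this section we show that each expert learns the weak effects at the cost given by (3), and that HGM keeps up with every expert. Fix a scope $S$, and let $\mathbf E_t$ denote expectation over $X_t$ given the earlier records. We use the inequality
$$\ln(1+x)\ge x-x^2\qquad(x\ge-1/2). \tag{8}$$

**Lemma 1.** *Fix an expert $(u,R)$ and a vector $z$ supported on rich nodes with $\|z\|_\beta\le R$. With probability at least $1-\delta/2$,*
$$\sum_{t\in T_S}\omega_t\,\mathbf E_t\ln\frac{q_{\lambda_{Y_t}(u+z)}(X_t)}{g_t(X_t)}\le3R .$$

*Proof.* Choose a distribution $\mu^*$ on $J$ with mean $z$, and let $\Delta_t=\langle\mu^*-\mu_t,\gamma_t\rangle$. By (1), the sum in the lemma is at most $(R/L)\sum_t\mathbf E_t\Delta_t$.

By (4), $|\gamma_t-\kappa_t^2/4|\le\frac{13}{12}\kappa_t<\frac12$. So (8) gives $\ln(1+\gamma_t-\kappa_t^2/4)\ge\gamma_t-\frac32\kappa_t^2$. The logarithm of the normalizer in the update is at most $\langle\mu_t,\gamma_t-\kappa_t^2/4\rangle$. Each weight starts at $1/|J|\ge1/(2N+1)$ and ends at most at one. Taking logarithms and averaging over $\mu^*$, we get
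$$\sum_t\Delta_t\le\ln(2N+1)+\frac32\sum_t\langle\mu^*,\kappa_t^2\rangle-\frac14\sum_t\langle\mu_t,\kappa_t^2\rangle .$$

As $X_t$ varies, $\gamma_t(\zeta)$ stays in an interval of length $\kappa_t(\zeta)$. Hence $\Delta_t$ stays in an interval whose squared length is at most $2\langle\mu^*+\mu_t,\kappa_t^2\rangle$. By Hoeffding's lemma,
$$\mathbf E_t\exp\Big(\mathbf E_t\Delta_t-\Delta_t-\tfrac14\langle\mu^*+\mu_t,\kappa_t^2\rangle\Big)\le1 .$$
Apply Markov's inequality to the product over $t$ and add the previous bound. The terms $\langle\mu_t,\kappa_t^2\rangle$ cancel. With probability at least $1-\delta/2$,
$$\sum_t\mathbf E_t\Delta_t\le\ln\frac{2(2N+1)}\delta+\frac74\sum_t\langle\mu^*,\kappa_t^2\rangle\le L+\frac74L\le3L.\qquad\blacksquare$$

The next lemma explains the order of the records. An expert's state depends on its offset through all past rounds. Because heavier records come first, a coordinate has no influence until the weights have fallen to its temperature.

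**Lemma 2.** *For every sample, $p_t\ge r/(3m)$ for all $t$, and every string satisfies*
$$G_m(i_0,\dots,i_n)\le w_SL+\sum_{j=0}^n\tau_j\ln\frac1{\rho_j(i_j)} .$$

*Proof.* We evaluate densities at $X_t$. For $\alpha\in[0,1]$ and $x>0$ we have $x^\alpha\le1+\alpha(x-1)$. Together with (7), this gives
$$\sum_{S'}\big(W_{t+1}(S')-W_t(S')\big)\le\sum_{S'}\alpha_t(S')W_t(S')\frac{g_t^{S'}-p_t}{2p_t}=\frac{p_t-r}{2mp_t}\le\frac1{2m}.$$
So $\sum_{S'}W_t(S')\le3/2$ for all $t\le m+1$. This yields $p_t\ge r/(3m)$ everywhere, and $G_m(S)\le w_S\ln(3|\mathcal S|/2)\le w_SL$.

Now fix a prefix $a=(i_0,\dots,i_{j-1})$ and let
$$\Phi_t=\sum_i\rho_j(i)\exp\frac{G_t(ai)-G_t(a)}{\tau_j}.$$
Then $\Phi_0=1$, and $\Phi_t$ changes only for $t\in T_S$. For such $t$, the ratio $\Phi_t/\Phi_{t-1}$ is the average of
$$\Big(\frac{p_t+g_t^{ai}}{p_t+g_t^a}\Big)^{\omega_t/\tau_j}$$
under the weights in (6). If $\omega_t\le\tau_j$, this average is at most one by Jensen's inequality.

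Suppose instead that $\omega_t>\tau_j$. Then $j\ge1$, so all experts extending $a$ have the same budget. Every $t'\le t$ in $T_S$ has $\omega_{t'}>\tau_j\ge\dots\ge\tau_n$, so $Y_{t'}$ lies in none of $v_j,\dots,v_n$. These experts therefore also agree on $\lambda_{Y_{t'}}(u)$. By induction on $t'$, they have identical states and predictions through round $t$. Thus $g_t^{ai}=g_t^a$ for all $i$, and the ratio equals one.

Hence $\Phi_m\le1$, and $G_m(ai)\le G_m(a)+\tau_j\ln(1/\rho_j(i))$. Summing along the string finishes the proof. ■

## 4. Performance Guarantees

We now turn scores into bounds on relative entropy. For nonnegative numbers $(a_t)_{t\in T_S}$, let $\operatorname{top}_S(a_t)$ be the sum of the $h$ largest, or of all of them if there are fewer than $h$. This operation is monotone and subadditive. Any $h$ rounds contain at most $\min\{h,m_v\}$ records of node $v$, and $h/m_v\le\beta_v^2$. So (2) gives
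$$\operatorname{top}_S\big(\omega_t\|\lambda_{Y_t}(\theta)\|_1\big)\le\sum_{v\in\mathcal V_S}c(v)\min\{1,\beta_v\}\,\|\theta_v\|_1 . \tag{9}$$

We begin with a general lemma. It adapts the conversion of van der Hoeven et al. (2023) to weighted rounds, and needs only a one-sided ratio bound for a single expert.

**Lemma 3.** *Fix an expert, with predictions $g_t$ and final score $G_m$. Let $b_t\ge2$ be constants such that $g_t\le e^{b_t}p_t$ for every sample and every $t\in T_S$. With probability at least $1-\delta/2$,*
$$\sum_{t\in T_S}\omega_t\,\mathbf E_t\ln\frac{g_t(X_t)}{p_t(X_t)}\le2G_m+6\operatorname{top}_S(\omega_tb_t).$$

*Proof.* We first show that for $b\ge2$, $0<\eta\le1/(4b)$ and $x\le b$,
$$\Big(\frac{1+e^x}2\Big)^{-2\eta}\le1-\eta x. \tag{10}$$
If $x\le-2$, the left side is at most $4^\eta\le1+2\eta\le1-\eta x$. Otherwise $|x|\le b$. Since $\tanh(y/2)\ge y/(2+y)$ for $y\ge0$,
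$$2\ln\frac{1+e^x}2=x+\int_0^{|x|}\tanh(y/2)\,dy\ge x+\frac{x^2}{2(2+b)}\ge x+\eta x^2 .$$
The left side of (10) is then at most $e^{-\eta x-\eta^2x^2}$, and (8) proves the claim.

Put $x_t=\ln\big(g_t(X_t)/p_t(X_t)\big)$ and $\xi_t=\mathbf E_tx_t-2\ln\frac{1+e^{x_t}}2$. Let $\Gamma=\operatorname{top}_S(\omega_tb_t)$, and let $I$ be a set of rounds that defines this sum. We must show that $\sum_t\omega_t\xi_t\le6\Gamma$.

For $t\in I$ we have $\xi_t\le b_t+2\ln2\le2b_t$, so these rounds contribute at most $2\Gamma$. For $t\notin I$ we have $\omega_tb_t\le\Gamma/h$, so $\eta_t=h\omega_t/(4\Gamma)$ is at most $1/(4b_t)$. By (10),
$$\mathbf E_te^{\eta_t\xi_t}\le e^{\eta_t\mathbf E_tx_t}\,(1-\eta_t\mathbf E_tx_t)\le1 .$$
By Markov's inequality, $\sum_{t\notin I}\eta_t\xi_t\le h$ except with probability at most $e^{-h}\le\delta/2$. On this event the remaining rounds contribute at most $4\Gamma$. ■

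The reference distribution $r$ supplies the ratio bound. Define
$$\psi(\lambda)=\sum_{f\in\mathcal F}\min\Big\{|\lambda_f|,\ 2\ln\big(4|\mathcal F|(1+|\lambda_f|)\big)\Big\}.$$
By (1), each $k\in\mathbb Z^{\mathcal F}$ satisfies $\ln(q_\lambda/r)\le\sum_f\big(|\lambda_f-k_f|-\ln\nu_{|\mathcal F|}(k_f)\big)$. Take $k_f=0$ where the first term of the minimum is smaller. Elsewhere, round $\lambda_f$ toward zero. Then (5) gives
$$q_\lambda\le e^{1+\psi(\lambda)}\,r. \tag{11}$$

Our confidence term is $\Psi_S(\theta)=\operatorname{top}_S\big(\omega_t\,\psi(\lambda_{Y_t}(\theta))\big)$. By (9) and the definition of $\operatorname{top}_S$,
$$\Psi_S(\theta)\le\min\Big\{\|\theta\|_\beta,\ \ h\max_{y\in S}w_y\,\psi(\lambda_y(\theta))\Big\}. \tag{12}$$

**Theorem 4.** *Let the features take values in $[0,1]$, and let $\hat p$ be the HGM estimate. For each scope $S$, with probability at least $1-\delta$, for all $\theta\in\mathbb R^{\mathcal V_S\times\mathcal F}$,*
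$$\begin{aligned}\mathcal E_S(\hat p,\theta)\le{}&12\sum_{v\in\mathcal V_S}\sum_{f\in\mathcal F}\min\Big\{c(v)\beta_v|\theta_{v,f}|,\ \ w_v\ln\big(3N(1+m_v|\theta_{v,f}|)\big)\Big\}\\&+6\Psi_S(\theta)+w_S\big(10L+6h\ln(9m)\big).\end{aligned}$$

*Proof.* Each $\theta$ gives a deterministic threshold for the single random variable $\sum_{y\in S}c(y)\mathrm{RE}(\pi_y\|\hat p_y)$. By continuity of probability along thresholds decreasing to their infimum, it suffices to treat one fixed $\theta$.

Let $H$ be the set of coordinates at which the logarithmic term is the smaller one. Write $\theta=u+z+e$ as follows.

- On $H$, let $u_{v,f}$ be $\theta_{v,f}$ rounded toward zero to a multiple of $1/m_v$. Off $H$, let $u$ vanish.
- Let $z$ equal $\theta$ on the coordinates outside $H$ that belong to rich nodes, and vanish elsewhere.
- Let $e$ be the remainder.

Put $A=\|z\|_\beta$ and $D=\sum_{(v,f)\in H}w_v$. Let $A'$ be the sum of $c(v)\beta_v|\theta_{v,f}|$ over the coordinates outside $H$ whose nodes are not rich. Consider the expert with offset $u$ and $i_0=\lfloor A/(Lw_S)\rfloor+1$. Its budget satisfies $A\le R\le A+Lw_S$.

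By convexity of relative entropy, with densities evaluated at $X_t$,
$$\mathcal E_S(\hat p,\theta)\le\sum_{t\in T_S}\omega_t\,\mathbf E_t\bigg[\ln\frac{q_{\lambda_{Y_t}(\theta)}}{q_{\lambda_{Y_t}(u+z)}}+\ln\frac{q_{\lambda_{Y_t}(u+z)}}{g_t}+\ln\frac{g_t}{p_t}\bigg].$$
We bound the three sums in turn.

By (1) and (2), the first is at most $\sum_vc(v)\|e_v\|_1$. On $H$ we have $c(v)|e_{v,f}|\le c(v)/m_v\le w_v$, and a node that is not rich has $1<3\beta_v$. So the first sum is at most $3A'+D$.

By Lemma 1, the second is at most $3R$ with probability at least $1-\delta/2$.

For the third, (4) gives $\omega_t\|\lambda_{Y_t}(z_t)\|_1\le R/(3L)$. By (1), (11) and $p_t\ge r/(3m)$, Lemma 3 applies with
$$b_t=\ln(9m)+\psi(\lambda_{Y_t}(\theta))+\|\lambda_{Y_t}(\theta-u)\|_1+\frac R{3L\omega_t}.$$
Applying (9) to $\theta-u$ and using $h\le L$,
$$\operatorname{top}_S(\omega_tb_t)\le hw_S\ln(9m)+\Psi_S(\theta)+A+A'+D+R/3 .$$
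Next, Lemma 2 and (5), together with $2w_Si_0\ln2\le R$, give
$$2G_m\le2w_SL+R+2w_S+\sum_{(v,f)\in H}w_v\big(2\ln(4N)+4\ln(1+m_v|\theta_{v,f}|)\big).$$

Adding the three bounds shows that, with probability at least $1-\delta$,
$$\begin{aligned}\mathcal E_S(\hat p,\theta)\le{}&6R+6A+9A'+\sum_{(v,f)\in H}w_v\big(7+2\ln(4N)+4\ln(1+m_v|\theta_{v,f}|)\big)\\&+6\Psi_S(\theta)+w_S\big(2L+2+6h\ln(9m)\big).\end{aligned}$$
The theorem follows from $R\le A+Lw_S$, $L\ge1$ and $7+2\ln4\le12\ln3$. ■

To compare Theorem 4 with (3), take $S=\mathcal Y$ and choose the linear term in every minimum. By (12), the first two terms of the bound total at most $18\|\theta\|_\beta$, which is an absolute constant times (3). The last term has no counterpart in (3). Under empirical importance it is $O\big((L+h\ln m)/m\big)$, and it is larger when a single record carries much importance. Running HGM with $\delta/|\mathcal S|$ in place of $\delta$ makes the bounds for all scopes hold together. Three examples show what is gained.

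First, take $n$ bird species with equal importance and $m/n$ records each, and one group containing them all. Suppose that the birds share $s\ge1$ effects of size $B\ge2$, and that their individual deviations have average $\ell_1$ norm $\varepsilon$. Since $\psi$ is subadditive, (12) applies separately to the shared and individual parts. Up to constants, the bound (3) and Theorem 4 give, respectively,
$$sB\sqrt{\frac Lm}+\varepsilon\sqrt{\frac{nL}m}\qquad\text{and}\qquad\frac{hs\ln(NmB)}m+\varepsilon\sqrt{\frac{nL}m}.$$
The shared effects are now learned at the fast rate, and their size enters only through a logarithm.

Second, suppose that one of $n$ equally important species has a single record and the others have $m_0$ each. Let every species have $s$ strong effects of its own. Charging all coefficients at the common temperature $w_{\mathcal Y}=1/n$ would give a bound of order at least $s$. The nested temperatures give $s/m_0+s/n$, up to logarithms.

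Third, take $S=\{y\}$ and divide by $c(y)$. For every $\lambda$ with at most $s\ge1$ nonzero entries, each of size at most $B\ge2$,
$$\mathrm{RE}(\pi_y\|\hat p_y)\le\mathrm{RE}(\pi_y\|q_\lambda)+O\Big(\frac{hs\ln(NmB)}{m_y}\Big).$$
This holds however badly the groups of $y$ were chosen.

## 5. Lower Bounds

We first show that no refinement of the analysis of HME, and no change of its regularizer, could give Theorem 4. Call an estimator *proper* if it returns a Gibbs distribution for each class. Estimators in this section may be randomized.

**Theorem 5.**

*(a) Fix any groups, labels and importances, a node $v$, and $B>0$. There is a sample space with one feature on which the following holds. For every proper estimator, there are class distributions and a vector $\theta$, whose only nonzero entry is $\theta_v=\pm B$, such that with probability at least $1/3$,*
$$\mathcal E_{\mathcal Y}(\hat p,\theta)\ge\frac{c(v)B}{9\sqrt{m_v}}.$$

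*(b) Take $n$ equally important classes with one record each, $\mathcal K=\{\mathcal Y\}$, and $B\ge80$. There is a sample space with one feature on which the following holds. Let $\theta$ have the single nonzero entry $\theta_{\mathcal Y}=B$. Suppose that a proper estimator has $\mathcal E_{\mathcal Y}(\hat p,\theta)\le B/8$ with probability at least $1/2$, for all class distributions. Then for some class distributions and some $y$, with probability at least $1/24$,*
$$\mathrm{RE}(\pi_y\|\hat p_y)\ge\mathrm{RE}(\pi_y\|q_0)+B/16 .$$

*Proof.* Let $\mathcal X$ contain points $x_0,x_1$ with feature values $0,1$, and $M$ points with value $1/2$. Let $\pi^\epsilon$ put mass $1/2+\epsilon$ on $x_1$ and the rest on $x_0$. Then
$$\mathrm{RE}(\pi^\epsilon\|q_\lambda)-\mathrm{RE}(\pi^\epsilon\|q_0)=\varphi(\lambda)-\epsilon\lambda,\qquad\varphi(\lambda)=\ln\frac{M+2\cosh(\lambda/2)}{M+2}\ge0. \tag{13}$$
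Write $\hat p_y=q_{\hat\lambda_y}$. The limits $\hat\lambda_y=\pm\infty$ have infinite risk in all cases below, so allowing them would not help.

(a) Give the classes in $v$ the distribution $\pi^\epsilon$ with $\epsilon=\pm1/(8\sqrt{m_v})$, and the others $q_0$. The relative entropy between the two laws of the sample is
$$2m_v|\epsilon|\ln\frac{1+2|\epsilon|}{1-2|\epsilon|}\le\frac16 .$$
By Pinsker's inequality, their total variation distance is below $1/3$. So for one of the two signs, $\epsilon\sum_{y\in v}c(y)\hat\lambda_y\le0$ with probability at least $1/3$. By (13), the total risk of the estimator is then at least that of $q_0$.

Take $\theta_v=B\operatorname{sign}\epsilon$. By (2), $\sum_{y\in v}c(y)\lambda_y(\theta)=c(v)\theta_v$. Also $\varphi\to0$ pointwise as $M\to\infty$. So for large $M$, this competitor improves on $q_0$ by at least $c(v)B/(9\sqrt{m_v})$.

(b) Take $M=\lceil e^{B/2}\rceil$, and give every class the distribution $\pi^{1/4}$. The gain of $q_\lambda$ over $q_0$ is $\lambda/4-\varphi(\lambda)$. At $\lambda=B$ it is at least $B/4-1$. For every $\lambda$ it is at most
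$$\min\{\lambda/4,\ \ln(M+2)-\lambda/4\}\le B/4+1 .$$
By hypothesis, the average gain of the estimator is at least $B/8-1$ with probability at least $1/2$. On that event, at least a quarter of the classes have $\hat\lambda_y\ge B/4$. Otherwise the average gain would be less than
$$\tfrac34\cdot\tfrac B{16}+\tfrac14\big(\tfrac B4+1\big)\le\tfrac B8-1 .$$
Hence some fixed $y$ has $\hat\lambda_y\ge B/4$ with probability at least $1/8$.

Now change $\pi_y$ to $\pi^{-1/4}$. Only one record is affected, so every event keeps at least a third of its probability. The claim follows from (13). ■

Part (a) says that, for proper estimators, each term of (3) is tight up to the logarithmic factor. By (3), HME meets the hypothesis of part (b) for any fixed $\delta\le1/2$ once $n$ exceeds a threshold independent of $B$. It can therefore harm an individual class by an arbitrarily large amount. For HGM the same difference is at most $10L+6h\ln(9n)$ with probability at least $1-\delta$, whatever the value of $B$.

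We next show that the logarithmic charges and the confidence term are needed by all estimators. The proof hides a small mass at an unobserved point, as in the lower bounds for discrete distributions of Mourtada (2025). We encode that point with a few linear and quadratic features.

**Theorem 6.** *Let $\delta\le1/2$. Let $\mathcal A$ be a nonempty collection of disjoint nodes such that each $v\in\mathcal A$ has $m_v\ge\ln(1/\delta)$ and $w_y$ constant over $y\in v$. Let $s,M,Q$ be positive integers with $s\ln(MQ)\ge9$, and put $B=2Q^2\ln(sMQ)+\ln(8m)$.*

*There is a sample space with $(3M+1)s$ features on which the following holds. For every estimator, there are class distributions and a vector $\theta$ supported on $\mathcal A$, with at most $4s$ nonzero entries per node and $\|\theta\|_\infty\le B$, such that with probability greater than $\delta$,*
$$\mathcal E_{\mathcal Y}(\hat p,\theta)\ge\frac{s\ln(MQ)}{36}\Big(\sum_{v\in\mathcal A}w_v+\ln\frac1\delta\cdot\max_{v\in\mathcal A}w_v\Big).$$

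*Proof.* Let $\Omega=(\{1,\dots,M\}\times\{1,\dots,Q\})^s$ and $\mathcal X=\Omega\cup\{\star\}$. Write a point of $\Omega$ as $x=(a_j,k_j)_{j\le s}$. For $j\le s$, $a\le M$ and $d\in\{0,1,2\}$, include the feature $\mathbf 1[a_j=a]\,(k_j/Q)^d$, extended by zero at $\star$. Add $s$ copies of the indicator of $\star$.

Fix $x^*\in\Omega$ and $\epsilon\in[1/(8m),1/2]$. Let $\pi$ put mass $\epsilon$ on $x^*$ and the rest on $\star$. By the chain rule, every distribution $p$ satisfies
$$\mathrm{RE}(\pi\|p)\ge\epsilon\ln\frac1{p(x^*\mid\Omega)}, \tag{14}$$
with equality if $p(\Omega)=\epsilon$. If $p(\Omega)=0$, we take the conditional distribution to be uniform.

We first find a Gibbs distribution close to $\pi$. With $\Lambda=\ln(sMQ)$, use on $\Omega$ the exponent
$$\Lambda\sum_{j=1}^s\mathbf 1[a_j=a_j^*]\,\big(1-(k_j-k_j^*)^2\big).$$
It needs at most $3s$ coefficients, each of size at most $2\Lambda Q^2$. Block $j$ contributes $\Lambda$ at $(a_j^*,k_j^*)$ and at most zero elsewhere. So the partition sum $Z$ over $\Omega$ satisfies
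$$e^{s\Lambda}\le Z\le(e^\Lambda+MQ)^s\le e^{s\Lambda+1}.$$
Give each indicator of $\star$ the coefficient $s^{-1}\ln(Z(1-\epsilon)/\epsilon)$, which lies in $[0,B]$. The resulting $q$ has $q(\Omega)=\epsilon$ and $q(x^*\mid\Omega)\ge1/e$. Hence $\mathrm{RE}(\pi\|q)\le\epsilon$.

Now choose some nodes of $\mathcal A$ to be *active*. For each active $v$, draw $x_v^*$ independently and uniformly from $\Omega$. Give the classes of $v$ the distribution above, with mass $\epsilon_v$ on $x_v^*$, and let $\theta_v$ be the parameter just constructed. Since $c(v)=m_vw_v$, we have $\lambda_y(\theta)=\theta_v$ on $v$. All other classes are uniform and have $\lambda_y(\theta)=0$, so their excess risk is nonnegative.

Let $\bar p_v=\sum_{y\in v}c(y)\hat p_y/c(v)$. Call $v$ *missed* if all its records equal $\star$ and $\bar p_v(x_v^*\mid\Omega)\le8/|\Omega|$. Given the first condition, $x_v^*$ is uniform and independent of the estimate. So $v$ is missed with probability at least $\frac78(1-\epsilon_v)^{m_v}$. By convexity and (14),
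$$\mathcal E_{\mathcal Y}(\hat p,\theta)\ge\sum_{v\text{ active}}m_vw_v\epsilon_v\Big(\mathbf 1[v\text{ missed}]\,\ln\frac{|\Omega|}8-1\Big).$$
We use two choices, recalling that $\ln|\Omega|=s\ln(MQ)\ge9$.

First, make all of $\mathcal A$ active, with $\epsilon_v=1/(8m_v)$. Each node is missed with probability at least $49/64$. By Markov's inequality, the missed nodes carry at least half of $\sum_{\mathcal A}w_v$ with probability greater than $1/2$. The excess risk is then at least $\frac1{32}\ln|\Omega|\sum_{\mathcal A}w_v$.

Second, make active only a node with the largest $w_v$, with $\epsilon_v=\ln(1/\delta)/(2m_v)$. Since $1-\epsilon\ge4^{-\epsilon}$ on $[0,1/2]$, this node is missed with probability at least $\frac78\delta^{\ln2}>\delta$. The excess risk is then at least $\frac14w_v\ln(1/\delta)\ln|\Omega|$.

Take the better choice and use $\max\{x/32,y/4\}\ge(x+y)/36$. Finally, fix values of the $x_v^*$ for which the probability is at least its average. ■

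Suppose that $m$, $s$ and $|\mathcal V|$ are at most a fixed power of $MQ$. Suppose also that $\max_{\mathcal A}w_v=w_{\mathcal Y}$, which holds under empirical importance or when $\mathcal A$ covers $\mathcal Y$. Then Theorem 4 and (12) match Theorem 6 up to a constant depending only on that power. For example, under empirical importance, the optimal high-probability excess risk against these competitors, in the worst case over features, is of order
$$\frac{s\,\big(|\mathcal A|+\ln(1/\delta)\big)\ln(|\mathcal F|B)}m .$$
Outside this regime, a logarithmic gap can remain.

## 6. Computation

As defined, HGM mixes countably many experts. A finite version suffices when the number of capped coefficients is limited. We count arithmetic operations, exponentials and logarithms as single steps.

**Proposition 7.** *Given an integer $s\ge0$ and $B\ge2$, there is an estimator with running time $\mathrm{poly}(m,N,|\mathcal S|,|\mathcal X|)\,(1+2NmB)^s$ that satisfies Theorem 4 with two changes. The logarithmic term may be chosen for any set of at most $s$ coefficients of size at most $B$, and the linear term is used for the rest. The function $\psi(\lambda)$ is replaced by $\min\{\|\lambda\|_1,\ln|\mathcal X|\}$.*

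*Proof.* Let $r$ be uniform, so that (11) holds with the new $\psi$. Keep only the strings with $i_0\le1+m\ln(3m|\mathcal X|)$ and at most $s$ further nonzero entries, each of size at most $mB$. Counting their prefixes gives the running time. Renormalize each prior in (6) over the surviving extensions. This only raises their probabilities, so Lemma 2 still holds.

The proof of Theorem 4 works for any choice of $H$. If $A\le c(S)\ln(3m|\mathcal X|)$, the expert used there survives, because $c(S)\le mw_S$. Otherwise the bound is immediate, since $\hat p_y\ge1/(3m|\mathcal X|)$ implies $\mathcal E_S\le c(S)\ln(3m|\mathcal X|)<A$. ■

With $s=0$, this is a polynomial-time estimator that keeps the linear guarantee in every scope.

For trees with a fixed number of features, any number of nodes can be capped in polynomial time. Assume empirical importance and $\mathcal Y\in\mathcal K$, and order the classes so that every node is an interval. Let $\mathcal S$ consist of all intervals. Apply Proposition 7 with $s=|\mathcal F|$ and with $\delta/|\mathcal S|$ in place of $\delta$.

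The endpoints of any set $\mathcal A$ of nodes cut $\mathcal Y$ into at most $2|\mathcal A|+1$ pieces. On each piece, move the coefficients of all nodes containing it to the root, and cap those $|\mathcal F|$ coordinates. Nodes in $\mathcal A$ are unions of pieces. Any other node meets at most two pieces without containing them, and $c(v\cap S)\beta_{v\cap S}\le c(v)\beta_v$. Summing over the pieces shows that, with probability at least $1-\delta$,
$$\mathcal E_{\mathcal Y}(\hat p,\theta)\le24\sum_{v\notin\mathcal A}c(v)\beta_v\|\theta_v\|_1+O\Big(\frac{|\mathcal A|+1}m\big(|\mathcal F|\ln(NmB)+L\ln(9m|\mathcal X|)\big)\Big)$$
for all $\mathcal A$ and all $\theta$ with $\sum_v\|\theta_v\|_\infty\le B$.

## 7. Conclusion

The square-root rate in hierarchical maxent is the cost of returning a Gibbs distribution. Under the same assumptions, a mixture pays only logarithmically for each strong effect, at a price set by the classes that share it, and it protects every group and class. We have not found a polynomial-time algorithm for the full guarantee with arbitrary overlaps. We also leave open whether the factors $\ln m$ can be removed when the sample size is superpolynomial in the other parameters.

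## References

Blum, A., & Mansour, Y. (2007). From external to internal regret. *J. Mach. Learn. Res.*, *8*, 1307–1324.

Bubeck, S., Devanur, N. R., Huang, Z., & Niazadeh, R. (2017). Multi-scale online learning and its applications to online auctions. arXiv:1705.09700.

Catoni, O. (2004). *Statistical learning theory and stochastic optimization*. Springer.

Cesa-Bianchi, N., Mansour, Y., & Stoltz, G. (2007). Improved second-order bounds for prediction with expert advice. *Machine Learning*, *66*, 321–352.

Compton, S., Lugosi, G., Mourtada, J., Qian, J., & Zhivotovskiy, N. (2026). Ratio covers of convex sets and optimal mixture density estimation. arXiv:2602.16142.

Cortes, C., Kuznetsov, V., Mohri, M., & Syed, U. (2015). Structural maxent models. *Proc. International Conference on Machine Learning*.

Dalalyan, A. S., & Tsybakov, A. B. (2012). Mirror averaging with sparsity priors. *Bernoulli*, *18*, 914–944.

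Dudík, M., Blei, D. M., & Schapire, R. E. (2007). Hierarchical maximum entropy density estimation. *Proc. International Conference on Machine Learning*.

Dudík, M., Phillips, S. J., & Schapire, R. E. (2007). Maximum entropy density estimation with generalized regularization and an application to species distribution modeling. *J. Mach. Learn. Res.*, *8*, 1217–1260.

Foster, D. J., Kale, S., Luo, H., Mohri, M., & Sridharan, K. (2018). Logistic regression: The importance of being improper. *Proc. Conference on Learning Theory*.

Freund, Y., Schapire, R. E., Singer, Y., & Warmuth, M. K. (1997). Using and combining predictors that specialize. *Proc. ACM Symposium on Theory of Computing*.

Gerchinovitz, S. (2013). Sparsity regret bounds for individual sequences in online linear regression. *J. Mach. Learn. Res.*, *14*, 729–769.

Hazan, E., Koren, T., & Levy, K. Y. (2014). Logistic regression: Tight bounds for stochastic and online optimization. *Proc. Conference on Learning Theory*.

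Kakade, S. M., Shamir, O., Sridharan, K., & Tewari, A. (2010). Learning exponential families in high-dimensions: Strong convexity and sparsity. *Proc. Artificial Intelligence and Statistics*.

Kivinen, J., & Warmuth, M. K. (1997). Exponentiated gradient versus gradient descent for linear predictors. *Information and Computation*, *132*, 1–63.

Mourtada, J. (2025). Estimation of discrete distributions in relative entropy, and the deviations of the missing mass. arXiv:2504.21787.

Mourtada, J., & Gaïffas, S. (2022). An improper estimator with optimal excess risk in misspecified density estimation and logistic regression. *J. Mach. Learn. Res.*, *23*.

Rigollet, P., & Tsybakov, A. B. (2011). Exponential screening and optimal rates of sparse estimation. *Ann. Statist.*, *39*, 731–771.

Tosh, C., & Hsu, D. (2022). Simple and near-optimal algorithms for hidden stratification and multi-group learning. *Proc. International Conference on Machine Learning*.

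van der Hoeven, D., Zhivotovskiy, N., & Cesa-Bianchi, N. (2023). High-probability risk bounds via sequential predictors. arXiv:2308.07588.

Yang, Y. (2000). Mixing strategies for density estimation. *Ann. Statist.*, *28*, 75–87.
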